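\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,parskip}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ep}{\widetilde{\mathbb{E}}}
\newcommand{\nuc}[2]{\|#2\|_{\mathsf{nuc}_{#1}}}
\newcommand{\inj}[2]{\|#2\|_{\mathsf{inj}_{#1}}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\bU}{\mathbb{U}}
\newcommand{\bV}{\mathbb{V}}
\newcommand{\bW}{\mathbb{W}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\Qp}{\mathcal{Q}_{T^\perp}}
\newcommand{\ts}{T^\star}
\newcommand{\eps}{\epsilon}
\newcommand{\ot}{\otimes}
\DeclareMathOperator{\tr}{tr}

\title{Where sum-of-squares goes flat:\\ Lower bounds for non-orthogonal tensor recovery}
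\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the guarantees for the sum-of-squares relaxation of the tensor nuclear norm extend beyond orthogonal tensors. \citet{FR} showed that the degree-six relaxation has a large subdifferential at every orthogonal $d\times d\times d$ tensor of rank $r$, and deduced an excess risk bound of $\widetilde O(r^2d^{3/2}/n)$. They asked whether their subgradient theorem extends to general undercomplete tensors.

We show that it does not, at any degree. For every even $k\ge6$ and every $r$ between a constant $r_0(k)$ and $d/2$, we construct a rank-$r$ tensor with linearly independent factors that the degree-$k$ relaxation cannot recover from fewer than $\Omega_k(rd^2)$ gaussian measurements. This is as many as unfolding to a matrix uses. We give corresponding lower bounds for excess risk and exact completion. For tensors of order $K$ the bound becomes $\Omega_k(rd^{K-1})$, which is polynomially worse than unfolding once $K\ge4$.

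The obstruction is an integrality gap in the benchmark itself. Our examples force the relaxation to use a small amount of mass whose first mode plays no role, and this mass can absorb a large subspace of perturbations almost for free. Conversely, we prove that the subgradient theorem does extend to every tensor at which two consecutive levels of the hierarchy agree.
\end{abstract}

\section{Introduction}

A low-rank matrix can be recovered from few linear measurements by minimizing its nuclear norm \citep{CR}, and the same penalty gives fast rates for prediction under misspecification \citep{KLT}. Both facts reflect the shape of the norm, which has a sharp corner at every low-rank matrix. The tensor nuclear norm has such corners too \citep{YZ}, but it is intractable. The sum-of-squares (SoS) hierarchy supplies tractable relaxations $\nuc{4}{\cdot}\le\nuc{6}{\cdot}\le\cdots$, and one would like to know whether they keep the corners.

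We use the regression model of \citet{FR}. The learner sees $n$ independent copies of a pair $(X,Y)\in(\R^d)^{\ot3}\times\R$, and a tensor $T$ has risk $L(T)=\mathbb E(\ip{T,X}-Y)^2$. In \emph{sensing}, $X$ has independent standard gaussian entries. In \emph{completion}, $X$ is the indicator of a uniformly random entry. Given a benchmark $\ts$, let $\widehat T$ minimize the empirical risk over the ball
\begin{equation}\label{eq:ball}
\cT=\{T:\nuc{k}{T}\le\nuc{k}{\ts}\}.
\end{equation}
For $k=6$ and a benchmark of rank $r$ whose factors are orthogonal in each mode, \citet{FR} prove
\begin{equation}\label{eq:FR}
L(\widehat T)-L(\ts)\le\widetilde O(r^2d^{3/2}/n).
\end{equation}
Treating the tensor as a $d\times d^2$ matrix gives $\widetilde O(rd^2/n)$, so the relaxation saves a factor $\sqrt d$ at constant rank.

Orthogonality is a strong assumption for tensors, and \citet{FR} leave open whether their subgradient theorem needs it. There is reason to expect that it does not: the exact nuclear norm needs no such assumption, and neither do the slow rates of \citet{BM}. We address three questions.
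\begin{itemize}
\item Does the SoS nuclear norm have a corner at every low-rank tensor?
\item If not, can the estimator still beat unfolding, perhaps at a higher degree?
\item Which property of orthogonal tensors makes the theory work?
\end{itemize}

\subsection{Our contributions}

Our main result is that, in the worst case over low-rank benchmarks, no fixed level of the hierarchy improves on unfolding.

\begin{theorem}[informal]\label{thm:inf1}
Fix an even $k\ge6$. For all $r_0(k)\le r\le d/2$ there is a rank-$r$ tensor $\ts$, with linearly independent factors in every mode, for which:
\begin{itemize}
\item minimizing $\nuc{k}{\cdot}$ fails to recover $\ts$ from $\Omega_k(rd^2)$ noiseless gaussian measurements;
\item with noise of size $\sigma$ and any $n\ge100d^3$, the estimator $\widehat T$ has excess risk $\Omega_k(\sigma^2rd^2/n)$.
\end{itemize}
\end{theorem}

Thus the sensing bound \eqref{eq:FR} is false for general benchmarks, even if $r^2$ is replaced by an arbitrary function of $r$. The result is unconditional, and the model is well specified. For completion we show that exact recovery of incoherent tensors of constant rank can require $d^{2-\varepsilon}$ entries. Formal statements are in Section~\ref{sec:recovery}.

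\paragraph{Flat directions.} These bounds follow from a geometric statement.

\begin{theorem}[informal]\label{thm:inf2}
There is a subspace $\cL$ of dimension $\Omega_k(rd^2)$, and there are rank-$r$ tensors orthogonal to $\cL$, at which the slope of $\nuc{k}{\cdot}$ in every direction of $\cL$ is as small as we like.
\end{theorem}

\paragraph{The role of orthogonality.} We also prove a subgradient theorem for every tensor with $\nuc{k}{T}=\nuc{k+2}{T}$. Orthogonal tensors satisfy this with $k=4$, because the relaxation is tight for them. So what the theory needs is the absence of a gap between levels, and Theorem~\ref{thm:inf2} shows that some such hypothesis is necessary.

\paragraph{Higher order.} For tensors of order $K$ our lower bound is $\Omega_k(rd^{K-1})$, whereas a balanced unfolding needs only $O(rd^{\lceil K/2\rceil})$ measurements. See Section~\ref{sec:order}.

\subsection{Related work}

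The subgradient inclusion for the exact nuclear norm is due to \citet{YZ} and holds at every tensor. It has been refined by \citet{GJL}, and it yields regression rates of order $r^2d/n$ \citep{RYC}. Our examples show that this inclusion does not pass to any level $k\ge6$ of the hierarchy.

SoS methods for completion began with \citet{BM}. Exact recovery was proved by \citet{PS} for orthogonal tensors and by \citet{KP} for tensors with random components. \citet{LM} handle well-conditioned independent factors by a nonconvex method. The programs in these papers differ from the norm studied here, as do the theta norms of \citet{RS}, and our lower bounds are not claimed for them.

The lower bounds for SoS that we know of in this area concern how well the relaxation controls random noise \citep{HSS,BM,HKPRSS}. They stop at the scale $d^{3/2}$, which \eqref{eq:FR} attains. Bounds of order $rd^{K-1}$ were proved by \citet{MHWG} for the sum of the nuclear norms of the unfoldings. That penalty is much weaker than the SoS norm on orthogonal tensors, but we show that its lower bound applies to the SoS norm in the worst case.

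Our construction starts from the parity pseudodistribution of \citet{Gri} and \citet{Lau}. It also uses a familiar feature of truncated moment problems: a tiny mass far from the origin can alter the top-degree moments while barely affecting the others. See, for example, \citet{FN}, and \citet{LN} for the dual phenomenon. The new step is to make such mass unavoidable for a low-rank tensor and to turn it into flat directions of the norm.

\subsection{Preliminaries}

An undecorated norm $\|\cdot\|$ is Euclidean, so it is the Frobenius norm on matrices and tensors. Rank means CP rank, and $\|\cdot\|_{\mathsf{nuc}}$ is the exact nuclear norm. We write $\Pi_\cL$ for orthogonal projection onto $\cL$, and identify a tensor $X$ with the form $X(x,y,z)=\ip{X,x\ot y\ot z}$. Constants $c_k$ and $C_k$ depend only on $k$.

The \emph{mode spaces} $\bU,\bV,\bW\subseteq\R^d$ of $T$ are the smallest subspaces with $T\in\bU\ot\bV\ot\bW$. Splitting each mode into its mode space and the orthogonal complement cuts $(\R^d)^{\ot3}$ into eight blocks. We let $\Qp$ be the projection onto the four blocks that involve at least two complements.

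\section{Subgradients at non-orthogonal tensors}\label{sec:sub}

\subsection{The relaxation}

Let $\bS$ be the set of triples $(x,y,z)$ of unit vectors in $\R^d$, and regard polynomials as functions on $\bS$. For even $k\ge4$, write $f\preceq_k g$ if $g-f$ agrees on $\bS$ with a sum of squares of polynomials of degree at most $k/2$.

\begin{definition}
A \emph{degree-$k$ pseudomeasure} is a linear functional $\Ep$ on the polynomial functions of degree at most $k$ on $\bS$ such that $\Ep f\ge0$ whenever $f\succeq_k0$. Its \emph{mass} is $\Ep1$. The SoS nuclear norm and its dual are
\[
\nuc{k}{T}=\min\{\Ep1:\ \Ep[x\ot y\ot z]=T\},\qquad
\inj{k}{X}=\min\{\lambda:\ X(x,y,z)\preceq_k\lambda\}.
\]
\end{definition}

These are the norms analyzed by \citet{FR}.\footnote{Their displayed definition constrains only the pseudoexpectations of the three squared norms. Read literally, it allows rare large values of $x,y,z$ and makes the injective norm infinite. Their proofs impose the three sphere equations as axioms, and so do we. Their Proposition~2 rescales pseudodistributions, which these axioms do not permit. For $k\ge6$ its conclusion in fact fails, since it would give every tensor subgradients of the kind excluded by Corollary~\ref{cor:sub}. We do not use that proposition, and Theorem~\ref{thm:positive} recovers their subgradient theorem with a smaller radius.}

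\subsection{Flat directions and norm compatibility}

The following parameters are used in all of our lower bounds:
\begin{equation}\label{eq:par}
k\ge6\text{ even},\quad r_0=(4k)^6,\quad r_0\le r\le d/2,\quad s=\lfloor r/r_0\rfloor,\quad N=sd(d-r)\ge\frac{rd^2}{4r_0}.
\end{equation}

\begin{theorem}[Formal version of Theorem~\ref{thm:inf2}]\label{thm:flat}
Assume \eqref{eq:par}. Let $\bH\subset\bU\subset\R^d$ be subspaces of dimensions $s$ and $r$, and let $\cL=\R^d\ot\bU^\perp\ot\bH$, so that $\dim\cL=N$. For every $\gamma>0$ there are $\eta>0$ and a rank-$r$ tensor $T$, whose factors form a basis of $\bU$ in each mode, such that
\begin{equation}\label{eq:flat}
\nuc{k}{T+\Delta}\le\nuc{k}{T}+\gamma\|\Delta\|\qquad\text{for all }\Delta\in\cL\text{ with }\|\Delta\|\le\eta.
\end{equation}
\end{theorem}

This refutes the extension of both structural results of \citet{FR}.

\begin{corollary}\label{cor:sub}
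Let $T$ be as in Theorem~\ref{thm:flat} with $\gamma\le1$.
\begin{enumerate}
\item Every $G\in\partial\nuc{k}{T}$ has $\|\Pi_\cL G\|\le\gamma$. Hence no inclusion
$\{X^\star+\Qp X:\|X\|\le c\}\subset\partial\nuc{k}{T}$
holds with $c>\gamma$, for any $X^\star$.
\item Some $T'\ne T$ has $\nuc{k}{T'}\le\nuc{k}{T}$ and $\nuc{4}{T'-T}\ge\frac14\sqrt d\,\|T'-T\|$.
\end{enumerate}
\end{corollary}

For orthogonal tensors, Theorems~4 and~3 of \citet{FR} give an inclusion of constant radius and the ratio $O(r)$ in place of $\sqrt d/4$. Our second theorem extends both, up to a factor $\sqrt r$, to tensors with no gap between consecutive levels.

\begin{theorem}\label{thm:positive}
Let $k\ge4$ be even. Let $T\ne0$ have mode spaces of dimension at most $r<d$, and suppose that $\nuc{k}{T}=\nuc{k+2}{T}$. Then there is $X^\star\in\bU\ot\bV\ot\bW$ such that
\[
\bigl\{X^\star+\Qp X:\ \inj{4}{X}\le c_k/\sqrt r\bigr\}\subset\partial\nuc{k+2}{T}.
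\]
Moreover, $\nuc{k+2}{T'}\le\nuc{k+2}{T}$ implies $\nuc{4}{T'-T}\le C_kr^{3/2}\|T'-T\|$.
\end{theorem}

The hypothesis holds whenever $\nuc{k}{T}=\|T\|_{\mathsf{nuc}}$, whatever the CP rank of $T$. The statistical arguments of \citet{FR} use orthogonality only through the comparison of norms. They therefore give \eqref{eq:FR}, with $r^3$ in place of $r^2$, for every benchmark with $\nuc{4}{\ts}=\nuc{6}{\ts}$. Proofs for this section are in Appendix~\ref{app:sub}.

\section{Lower bounds for tensor recovery}\label{sec:recovery}

We say that \emph{exact recovery fails} if some tensor has the same noiseless measurements as $\ts$ and a strictly smaller $\nuc{k}{\cdot}$ norm. In that case $\ts$ does not minimize the norm among interpolants, and it is not the unique empirical risk minimizer over \eqref{eq:ball}. In the noisy statements, $Y=\ip{\ts,X}\pm\sigma$ with an independent uniform sign.

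\subsection{Tensor sensing}

\begin{theorem}[Formal version of Theorem~\ref{thm:inf1}]\label{thm:sensing}
Assume \eqref{eq:par} and let $\sigma>0$. There is a rank-$r$ tensor $\ts$, with linearly independent factors in each mode, such that under gaussian measurements:
\begin{enumerate}
\item for every $n\le N$, exact recovery fails with probability at least $0.99$;
\item for every $n\ge100d^3$, with probability at least $0.9$, the empirical risk minimizer over \eqref{eq:ball} satisfies
$L(\widehat T)-L(\ts)\ge\sigma^2N/(10n)$.
\end{enumerate}
\end{theorem}

For an orthogonal benchmark and $k=6$, Theorem~6 of \citet{FR} gives exact recovery from $\widetilde O(r^2d^{3/2})$ measurements. It also gives excess risk $\widetilde O(\sigma^2r^2d^{3/2}/n)$ for all larger $n$, regardless of the scale or conditioning of $\ts$. At constant rank, Theorem~\ref{thm:sensing} exceeds both bounds by $\widetilde\Omega(\sqrt d)$. It also allows the degree to grow: taking $r=r_0$ gives a lower bound of $d^2/2$ measurements for every even $k$ with $6\le k\le d^{1/6}/5$.

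\subsection{Tensor completion}

Following \citet{FR}, we sample entries with replacement and add the constraint $\|T\|_\infty\le R$ to \eqref{eq:ball} for empirical risk minimization.

\begin{theorem}\label{thm:completion}
Assume \eqref{eq:par} and let $R>0$. There is a rank-$r$ tensor $\ts$ with $\|\ts\|_\infty=R/2$, whose three mode spaces equal a subspace $\bU$ with $\max_i\|\Pi_\bU e_i\|^2\le3r/d$, such that:
\begin{enumerate}
\item for every $n\le d^{2-2/(s+1)}/20$, exact recovery fails with probability at least $0.99$;
\item for $\sigma=R/2$ and all sufficiently large $n$, with probability at least $0.9$,
$L(\widehat T)-L(\ts)\ge R^2N/(40n)$.
\end{enumerate}
\end{theorem}

The first part gives $d^{2-\varepsilon}$ at a rank depending only on $k$ and $\varepsilon$, and $\Omega(d^2)$ at rank $O_k(\log d)$. The second part is asymptotic in $n$. It does not decide whether the completion bound of \citet{FR} extends to general benchmarks in its stated range $n\le d^3$, where the noise may be as large as the entries.

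\paragraph{Overview of analysis.} The sum of an odd number of signs $\xi_j$ is never zero, but low-degree SoS cannot prove this. We take a signed measure on the cube under which the sum is almost zero, and push it forward by
\[
x=P,\qquad y=z=\bigl(\sqrt{1-\eps^2}\,P,\ \eps Q\bigr),\qquad\text{where }P\propto\xi^{\ot2},\ Q\propto\xi^{\ot4}.
\]
Our tensor is essentially the third moment of this signed measure. The dimension of the cube is chosen so that the only polynomials of degree $k/2$ that can detect the negativity are those of full degree in the small block $\eps Q$.

To repair positivity, the relaxation must add mass of about $\eps^kM$ at points where $y$ and $z$ lie entirely in the small block. The factor $M$ tends to infinity as the sum of signs is pushed toward zero. We prove matching upper and lower bounds on this cost, up to an additive $O_k(\eps^k)$ that does not depend on $M$.

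The repair does not use $x$ at all. We may therefore point $x$ in any direction $\alpha$, and tilt $y$ by an angle $\theta$ toward a new direction $\beta$. This costs $O_k(\eps^kM\theta^2)$ in mass, and it adds a multiple of order $\eps^kM\theta$ of $\alpha\ot\beta\ot w$ to the third moment. With $\theta\approx M^{-1/2}$, the slope in that direction is $O_k(M^{-1/2})$.

\section{Higher-order tensors}\label{sec:order}

For tensors of order $K$, define $\nuc{k}{\cdot}$ in the same way, using a product of $K$ spheres. The extra mass in our construction uses only two modes, so the other $K-2$ are all free.

\begin{theorem}\label{thm:order}
Assume \eqref{eq:par}, and let $K\ge3$ and $k\ge2K$. There is a tensor of order $K$ and rank at most $r$ for which, for every $n\le sd^{K-2}(d-r)$, exact recovery from $n$ gaussian measurements fails with probability at least $0.99$.
\end{theorem}

Minimizing the nuclear norm of a balanced unfolding recovers any such tensor from $O(rd^{\lceil K/2\rceil})$ measurements \citep{MHWG}. At order four, for example, that method needs $O(d^2)$ measurements at constant rank, while every fixed level $k\ge8$ of the hierarchy needs $\Omega(d^3)$.

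\section{Conclusion}

The SoS nuclear norm has a corner at a low-rank tensor when the hierarchy has stalled there for one level, and it need not have one otherwise. In the worst case the improvement over unfolding is lost entirely.

Our tensors are badly conditioned, and they depend on $d$. Can a single tensor, padded with zeros, be hard in every dimension? Does the completion bound of \citet{FR} hold for general benchmarks when $n\le d^3$? Is $d^2$ the true worst case at constant rank, or can the relaxation be worse than unfolding already at order three?

\appendix

\section{Preliminaries}\label{app:prelim}

The cone $\{f\succeq_k0\}$ is closed, and the pseudomeasures of bounded mass form a compact set. Hence the minima defining $\nuc{k}{\cdot}$ and $\inj{k}{\cdot}$ are attained, and the two norms are dual. They are invariant under orthogonal maps in each mode. An orthogonal projection is an average of two orthogonal maps, so projecting a mode increases neither norm.

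For vectors of polynomials $f,g$ and $\lambda>0$, we use the SoS inequalities
\[
2\ip{f,g}\preceq\lambda\|f\|^2+\lambda^{-1}\|g\|^2,\qquad \ip{f,g}^2\preceq\|f\|^2\|g\|^2,
\]
and the Cauchy--Schwarz inequality for pseudomeasures. In particular, $2X(x,y,z)\preceq_4\|x\|^2+\|X(\cdot,y,z)\|^2\preceq_41+\|X\|^2$, and so
\[
\|T\|\le\nuc{4}{T}\le\nuc{6}{T}\le\cdots\le\|T\|_{\mathsf{nuc}}.
\]

We rely on two published results.

\begin{lemma}[\citealp{Gri}; \citealp{Lau}, Theorem~6; see also \citealp{KM}]\label{lem:GL}
Let $\nu\ge3$ be odd. There is a linear functional $\ell^\star$ on the functions on $\{\pm1\}^\nu$ with $\ell^\star(1)=1$, $\ell^\star((\sum_j\xi_j)^2)=0$, and $\ell^\star(f^2)\ge0$ for all $f$ of degree at most $(\nu-1)/2$.
\end{lemma}

\begin{lemma}[\citealp{Hur}]\label{lem:hur}
If $k$ is even and the nonnegative integers $\alpha_j$ sum to $k$, then both of the forms $\frac1k\sum_j\alpha_jw_j^k\pm\prod_jw_j^{\alpha_j}$ are sums of squares.
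\end{lemma}

\section{Proofs from Section~\ref{sec:sub}}\label{app:sub}

We first define an auxiliary optimization problem on the cube. We then build a tensor from a nearly optimal solution, and bound its norm from above and below in terms of the value of that problem. Until Appendix~\ref{app:positive}, we assume \eqref{eq:par} and put $m=k/2$ and $\nu=4k-3$.

\subsection{A problem on the cube}

For $\xi\in\{\pm1\}^\nu$, let
\[
S=\sum_j\xi_j,\qquad P=\xi\ot\xi/\nu,\qquad Q=P\ot P.
\]
Both $P$ and $Q$ have unit norm. Let $A$ be the span of all the $P$'s and $B$ the span of all the $Q$'s. Their elements are symmetric tensors with two and four slots. An entry of such a tensor is unchanged when a pair of equal indices is replaced by another pair of equal indices.

Let $\cF$ be the space of even functions on the cube of degree at most $2k-2=(\nu-1)/2$. Equivalently, $\cF$ consists of the linear functions of $Q^{\ot(m-1)}\ot P$. A product of at most $m$ entries of $P$ and $Q$ lies in $\cF$, except possibly when it consists of $m$ entries of $Q$.

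\begin{definition}\label{def:adm}
Let $\ell$ be a linear functional on the even functions on the cube, viewed also as an even signed measure. Let $D$ be a linear functional on the forms of degree $k$ in a variable $u\in B$. The pair $(\ell,D)$ is \emph{$\tau$-admissible} if $\ell(1)=1$, $\ell(S^2)=\tau$, and
\begin{equation}\label{eq:adm}
\ell(f^2)+2\ell\bigl(f\cdot h(Q)\bigr)+D(h^2)\ge0
\end{equation}
for all $f\in\cF$ and all forms $h$ of degree $m$. Let $M(\tau)$ be the infimum of $D(\|u\|^k)$ over $\tau$-admissible pairs.
\end{definition}

\begin{lemma}\label{lem:cube}
For $0<\tau<1$ we have $2^{-\nu}\nu^{-2k}/\tau\le M(\tau)<\infty$. Every admissible $\ell$ has total variation at most $2^{\nu/2}$.
\end{lemma}

\begin{proof}
Mix $\ell^\star$ from Lemma~\ref{lem:GL} with the uniform distribution, giving the latter weight $\tau/\nu$. The result $\ell$ has $\ell(S^2)=\tau$, and $\ell(f^2)>0$ for all nonzero $f\in\cF$. Then \eqref{eq:adm} holds if $D$ is a large multiple of the standard gaussian expectation on $B$. So $M(\tau)<\infty$.

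Now let $(\ell,D)$ be any admissible pair. Since $\nu$ is odd, $1/S$ is an odd function bounded by $1$. Hence $1/S=\sum_{|I|\text{ odd}}c_I\xi^I$ with $\sum|c_I|\le2^{\nu/2}$. Split each $I$ into an odd set $I_1$ of size at most $2k-3$ and an even set $I_2$ of size at most $2k$.

The function $f=S\xi^{I_1}$ lies in $\cF$ and has $\ell(f^2)=\tau$. Also $\xi^{I_2}=h(Q)$, where $h$ is $\nu^k$ times a product of $m$ entries of $u$, so $D(h^2)\le\nu^{2k}D(\|u\|^k)$. Cauchy--Schwarz for the quadratic form \eqref{eq:adm} gives
\[
1=\sum_Ic_I\,\ell(S\xi^I)\le2^{\nu/2}\nu^k\sqrt{\tau D(\|u\|^k)},
\]
which is the lower bound.

Finally, every even set has size at most $4k-4$, so it splits into two even sets of size at most $2k-2$. Cauchy--Schwarz on $\cF$ gives $|\ell(\xi^I)|\le1$ for all even $I$. The bound on total variation follows from Parseval's identity.
\end{proof}

Fix $\tau\in(0,1)$, write $M=M(\tau)$, and fix a $\tau$-admissible pair $(\ell,D)$ with $D(\|u\|^k)\le M+1$. The next lemma turns $D$ into a correction that restores positivity.

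\begin{lemma}\label{lem:J}
There is a linear functional $J$ on the polynomial functions of degree at most $k$ on the unit sphere of $B$ with the following properties. It vanishes on odd functions, and its mass $\mu=J(1)$ satisfies $M\le\mu\le M+1+2^{\nu/2}$. For all $f\in\cF$ and all $g$ of degree at most $m$,
\begin{equation}\label{eq:J}
J(g^2)\ge0\qquad\text{and}\qquad\ell\bigl((f+g(Q))^2\bigr)+J(g^2)\ge0.
\end{equation}
\end{lemma}

\begin{proof}
For a form $G$ of degree $k$, let $D'(G)=D(G)+|\ell|(G(Q))$, where $|\ell|$ is the total variation measure. On the sphere, the even part of a polynomial of degree at most $k$ equals a unique form of degree $k$. Define $J$ by applying $D'$ to this form. The bounds on $\mu$ follow from Lemma~\ref{lem:cube}.

On the sphere, write $g=h+h'$ with forms $h$ and $h'$ of degrees $m$ and $m-1$. Then
\[
J(g^2)=D'(h^2)+D'(\|u\|^2h'^2)\ge D'(h^2)\ge0.
\]
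Since $h'(Q)\in\cF$, we can absorb it into $f$. The second expression in \eqref{eq:J} is then at least the left side of \eqref{eq:adm} plus $(\ell+|\ell|)(h(Q)^2)$, and both terms are nonnegative.
\end{proof}

The matrix $J(u\ot u)$ has trace $\mu$, and $\dim B\le\nu^4$. So it has a unit eigenvector $w\in B$ with eigenvalue $\lambda\ge\mu/\nu^4$.

\subsection{The tensor and an upper bound}

Choose mutually orthogonal isometric copies $A_1,B_1,\dots,A_s,B_s$ of $A$ and $B$ inside $\bU$, in such a way that the copies $w_1,\dots,w_s$ of $w$ span $\bH$. This is possible because $s(\nu^2+\nu^4)\le r$. Let $P_i\in A_i$ and $Q_i\in B_i$ be the copies of $P$ and $Q$. For $0<\eps\le1/2$ and $\rho=\sqrt{1-\eps^2}$, define
\begin{equation}\label{eq:T}
T_\eps=\sum_{i=1}^s\ell\bigl(P_i\ot(\rho P_i+\eps Q_i)\ot(\rho P_i+\eps Q_i)\bigr).
\end{equation}
Each summand lies in $A_i\ot(A_i\oplus B_i)^{\ot2}$, so it has rank at most $\nu^2(\nu^2+\nu^4)\le r_0$. Hence $T_\eps$ has rank at most $r$.

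\begin{lemma}\label{lem:upper}
Let $0\le\theta<1$ and $c=\sqrt{1-\theta^2}$. For every $i$ and all unit vectors $\alpha\in\R^d$ and $\beta\in\bU^\perp$,
\[
\nuc{k}{T_\eps+\eps^kc^{1-k}\theta\lambda\cdot\alpha\ot\beta\ot w_i}\le s+\eps^k\mu\,(s-1+c^{-k}).
\]
\end{lemma}

\begin{proof}
We build a pseudomeasure for the $i$th summand of \eqref{eq:T}, and drop the index $i$. Put $\omega=\ip{w,u}$. For a polynomial $p$ of degree at most $k$, define
\begin{align*}
p^\circ(\xi)&=p(P,\ \rho P+\eps Q,\ \rho P+\eps Q),\\
\cJ(p)&=J\Bigl(\tfrac14\sum_{\zeta,\zeta'\in\{\pm1\}}(1+\zeta\zeta'\omega)\;p(\zeta\alpha,\ cu+\theta\zeta'\beta,\ cu+\theta\beta)\Bigr),\\
\Ep p&=\ell(p^\circ)+(\eps/c)^k\cJ(p).
\end{align*}
The argument of $J$ has degree at most $k$ in $u$, because the coefficient of $\zeta\zeta'$ in $p(\cdots)$ has degree at most $k-2$. When $u$ is a unit vector, every evaluation point lies in $\bS$. So $\Ep p$ depends only on the restriction of $p$ to $\bS$.

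\emph{Positivity.} Let $p$ have degree at most $m$, and let $p_m$ be its homogeneous part of degree $m$. Expand
\[
p(\zeta\alpha,\ cu+\theta\zeta'\beta,\ cu+\theta\beta)=g_0+\zeta g_1+\zeta'g_2+\zeta\zeta'g_3,
\]
where $\deg g_1,\deg g_2\le m-1$ and $\deg g_3\le m-2$. Then
\[
\cJ(p^2)=J\bigl((g_0+\omega g_3)^2+(g_1+\omega g_2)^2+(1-\omega^2)(g_2^2+g_3^2)\bigr).
\]
On the sphere, $1-\omega^2=\|u-\omega w\|^2$. Therefore $\cJ(p^2)\ge J(g^2)$ for $g=g_0+\omega g_3$.

The degree-$m$ part of $g$ is $c^mp_m(0,u,u)$, so $g(Q)-c^mp_m(0,Q,Q)\in\cF$. Likewise $p^\circ-\eps^mp_m(0,Q,Q)\in\cF$. Hence $p^\circ=f+(\eps/c)^mg(Q)$ for some $f\in\cF$. Applying \eqref{eq:J} to $(\eps/c)^mg$ gives $\Ep p^2\ge0$.

\emph{Moments.} The mass of $\Ep$ is $1+(\eps/c)^k\mu$. Since $J$ vanishes on odd functions,
\[
\cJ(x\ot y\ot z)=\theta\,\alpha\ot\beta\ot J\bigl(\omega\,(cu+\theta\beta)\bigr)=\theta c\lambda\cdot\alpha\ot\beta\ot w.
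\]
To finish, add to $\Ep$ the same construction with $\theta=0$ for each of the other $s-1$ summands.
\end{proof}

\subsection{A matching lower bound}

\begin{lemma}\label{lem:lower}
$\displaystyle\liminf_{\eps\to0}\ \eps^{-k}\bigl(\nuc{k}{T_\eps}-s\bigr)\ge s\,(M-2^{k-1})$.
\end{lemma}

\begin{proof}
Let $\Ep$ be a pseudomeasure with third moment $T_\eps$ and mass $s+\delta=\nuc{k}{T_\eps}$. Lemma~\ref{lem:upper} with $\theta=0$ gives $\delta\le s\mu\eps^k$. Asymptotic notation refers to $\eps\to0$ with all other parameters fixed, and $\preceq$ means $\preceq_k$.

Let $x_i$ be the component of $x$ in $A_i$, and put $t_i=1-\|x_i\|^2$. Write the components of $y$ in $A_i$ and $B_i$ as $\rho a_i$ and $\eps u_i$, and those of $z$ as $\rho b_i$ and $\eps v_i$. We view $x_i,a_i,b_i$ as elements of $A$, and $u_i,v_i$ as elements of $B$. The sphere constraints give
\begin{equation}\label{eq:bounds}
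t_i\succeq_20,\qquad\sum_i\|a_i\|^2,\ \sum_i\|b_i\|^2\preceq_2\rho^{-2}\le2,\qquad\|u_i\|^2,\ \|v_i\|^2\preceq_2\eps^{-2}.
\end{equation}
Our plan is to extract an admissible pair from the limiting moments of $(u_i,a_i)$, and to charge its cost to $\delta$.

\emph{Step 1: approximate relations.} Define
\begin{align*}
\Gamma_i^0&=\|a_i\|^2+\|b_i\|^2-2\tr(x_ia_ib_i)\ \succeq_4\ \|a_i-x_ib_i\|^2,\\
\Gamma_i^u&=\|u_i\|^2+\|b_i\|^2-2\ip{u_i,x_i\ot b_i}=\|u_i-x_i\ot b_i\|^2+t_i\|b_i\|^2,\\
\Gamma_i^v&=\|v_i\|^2+\|a_i\|^2-2\ip{v_i,x_i\ot a_i}=\|v_i-x_i\ot a_i\|^2+t_i\|a_i\|^2.
\end{align*}
The first line uses $\|x_ib_i\|^2\preceq_4\|x_i\|^2\|b_i\|^2$ and the symmetry of the three matrices.

By \eqref{eq:T}, each of $\tr(x_ia_ib_i)$, $\ip{u_i,x_i\ot b_i}$ and $\ip{v_i,x_i\ot a_i}$ has pseudoexpectation $\ell(1)=1$. In the weighted sum below, the quadratic terms add up to $\sum_i\rho^2(\|a_i\|^2+\|b_i\|^2)+\eps^2(\|u_i\|^2+\|v_i\|^2)\preceq2$. Hence
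\begin{equation}\label{eq:slack}
\sum_i\Ep\bigl[(1-2\eps^2)\Gamma_i^0+\eps^2\Gamma_i^u+\eps^2\Gamma_i^v\bigr]\le2(s+\delta)-2s=2\delta.
\end{equation}
In particular, $\Ep\Gamma_i^0$, $\Ep\Gamma_i^u$ and $\Ep\Gamma_i^v$ are all $O(\eps^{k-2})$.

\emph{Step 2: top moments are paid for by $\delta$.} Fix $i$ and drop it from the notation. Put $\Gamma=\Gamma^u$, $e=u-x\ot b$ and $\psi=\|u\|^2-\|b\|^2$. We have $\psi+\Gamma=2\ip{u,e}$, so
\[
(\psi-\Gamma)^2=4\ip{u,e}^2-4\psi\Gamma\preceq4\|u\|^2\Gamma-4\psi\Gamma=4\|b\|^2\Gamma\preceq8\Gamma.
\]
These inequalities have degree six. Since also $\psi\Gamma\preceq\|u\|^2\Gamma\preceq\eps^{-2}\Gamma$,
\[
\psi^2=\psi\Gamma+\psi(\psi-\Gamma)\preceq\eps^{-2}\Gamma+\eps\psi^2+2\eps^{-1}\Gamma.
\]
Therefore
\begin{equation}\label{eq:psi}
\Ep\psi^2\le(1+O(\eps))\,\eps^{-2}\,\Ep\Gamma=O(\eps^{k-4}).
\end{equation}
Next, $\|u\|^4=\psi^2+2\|u\|^2\|b\|^2-\|b\|^4\preceq_4\psi^2+4\|u\|^2$. Multiplying by $\|u\|^{2j-4}$ and using \eqref{eq:bounds} gives
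\[
\Ep\|u\|^{2j}\le\eps^{4-2j}\,\Ep\psi^2+4\,\Ep\|u\|^{2j-2}\qquad(2\le j\le m).
\]
By \eqref{eq:psi}, the first term on the right is $o(1)$ for $j<m$, and it is at most $\eps^{2-k}\Ep\Gamma+o(1)$ for $j=m$. To start the recursion, $\|u\|^2\preceq2\Gamma+2\|b\|^2$ gives $\sum_i\Ep\|u_i\|^2\le2s+o(1)$. The same argument applies to $v_i$. Summing over $i$ and using \eqref{eq:slack},
\begin{equation}\label{eq:top}
\sum_i\Ep\bigl[\|u_i\|^k+\|v_i\|^k\bigr]\le2\delta\eps^{-k}+2^ks+o(1).
\end{equation}

\emph{Step 3: passing to the limit.} By \eqref{eq:bounds}, \eqref{eq:top} and Lemma~\ref{lem:hur}, all moments of degree at most $k$ in the variables $(a_i,b_i,u_i,v_i)_{i\le s}$ stay bounded. Take a sequence $\eps\to0$ along which $\delta\eps^{-k}$ tends to its lower limit and these moments converge to those of a functional $\Lambda$. Then $\Lambda$ is nonnegative on squares of polynomials of degree at most $m$, and
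\begin{equation}\label{eq:loc}
\Lambda\Bigl[\Bigl(1-\sum_i\|a_i\|^2\Bigr)g^2\Bigr]\ge0,\qquad
\Lambda\Bigl[\Bigl(1-\sum_i\|b_i\|^2\Bigr)g^2\Bigr]\ge0\qquad(\deg g\le m-1).
\end{equation}
Call a polynomial $q$ of degree at most $m$ \emph{null} if $\Lambda q^2=0$. By Cauchy--Schwarz, a null $q$ has $\Lambda[qh]=0$ whenever $\deg h\le m$. We need a stronger form of this.

\begin{quote}
$(\ast)$ Let $q$ be null with $\deg q\le2$. Let $h$ be a monomial that contains an entry of some $a_i$ or $b_i$, with $\deg q+\deg h\le k$. Then $\Lambda[qh]=0$.
\end{quote}

To prove $(\ast)$, let $g$ be null and let $\phi$ be a variable. If $\deg g\le m-2$, then $\Lambda(g\phi)^2=\Lambda[g\cdot g\phi^2]=0$, so $g\phi$ is null. If $\deg g\le m-1$ and $\phi$ is an entry of some $a_i$ or $b_i$, then $g\phi$ is null by \eqref{eq:loc}. Since $\deg q\le m-1$, we can write $h=h_1\phi h_2$ with such an entry $\phi$, with $\deg(qh_1)\le m-1$ and $\deg h_2\le m$. Then $qh_1\phi$ is null, which proves $(\ast)$.

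The following polynomials are null.
\begin{enumerate}
\item[(i)] $\|u_i\|^2-\|b_i\|^2$. This follows from \eqref{eq:psi}.

\item[(ii)] $1-\sum_i\|b_i\|^2$. Indeed, $\Ep\Gamma_i^0\ge0$ gives $\Lambda\sum_i(\|a_i\|^2+\|b_i\|^2)\ge2s$, while each of the two sums contributes at most $\Lambda1=s$. So $\beta_0=\sum_i\|b_i\|^2$ has $\Lambda(1-\beta_0)=0$. By \eqref{eq:loc}, $\Lambda(1-\beta_0)^2=-\Lambda[(1-\beta_0)\beta_0]\le0$.

\item[(iii)] The entries of $a_i\ot b_j$ for $i\ne j$. Since $t_i+t_j\succeq_21$, we have
\[
\|a_i\|^2\|b_j\|^2\preceq(t_i+t_j)\|a_i\|^2\|b_j\|^2\preceq2\Gamma_i^v+2\Gamma_j^u.
\]

\item[(iv)] The entries of $u_i\ot a_i-\pi(u_i\ot a_i)$, for any permutation $\pi$ of the six slots. Write $F\approx F'$ if $\Ep\|F-F'\|^2\to0$. By Step~1 and \eqref{eq:bounds},
\[
u_i\ot a_i\approx x_i\ot b_i\ot a_i,\qquad v_i\ot b_i\approx x_i\ot a_i\ot b_i.
\]
As $u_i$ and $v_i$ are symmetric, $x_i\ot b_i\ot a_i$ is fixed up to $\approx$ by permutations of slots $1,2,3,4$ and by permutations of slots $1,2,5,6$. Together these generate all permutations.

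\item[(v)] The entries of $\tr_{23}u_i-a_i$, where $\tr_{23}$ contracts the two middle slots. Indeed, $\tr_{23}u_i\approx x_ib_i\approx a_i$ by Step~1.
\end{enumerate}
The relation $u_i\ot a_i\approx x_i\ot b_i\ot a_i$ and \eqref{eq:T} also give
\begin{equation}\label{eq:low}
\Lambda[u_i\ot a_i]=\ell(P^{\ot3}).
\end{equation}

\emph{Step 4: an admissible pair.} Fix $i$, and write $u=u_i$ and $a=a_i$. Consider the tensor
\[
Z=\Lambda[u^{\ot(k-1)}\ot a],
\]
which has $4k-2$ slots. Let $q$ be one of the polynomials in (iv). Every monomial of $q\|u\|^{k-4}$ contains an entry of $a$, so $(\ast)$ gives $\Lambda[q^2\|u\|^{k-4}]=0$. Thus the entries of $q\,u^{\ot(m-2)}$ are null, and $\Lambda[q\,u^{\ot(k-2)}]=0$. This says that $Z$ is invariant under permutations of its last six slots. It is also invariant under permutations of the factors $u$, so it is fully symmetric.

Because $a\in A$, an entry of $Z$ is unchanged when a pair of equal indices is replaced by another such pair. So each entry depends only on the set of indices that occur an odd number of times. Hence there is a linear functional $\ell'$ on the even functions on the cube with
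\begin{equation}\label{eq:Z}
\Lambda[u^{\ot(k-1)}\ot a]=\ell'(Q^{\ot(k-1)}\ot P).
\end{equation}
Apply $\tr_{23}$ to one factor $u$ in \eqref{eq:Z}. By (v) and $(\ast)$,
\begin{equation}\label{eq:Z2}
\Lambda[u^{\ot(k-2)}\ot a\ot a]=\ell'(Q^{\ot(k-2)}\ot P\ot P).
\end{equation}
Let $D_i$ be the restriction of $\Lambda$ to forms of degree $k$ in $u$. Any $f\in\cF$ can be written as $\ip{F,Q^{\ot(m-1)}\ot P}$. By \eqref{eq:Z} and \eqref{eq:Z2},
\[
\ell'(f^2)+2\ell'(f\cdot h(Q))+D_i(h^2)=\Lambda\bigl(\ip{F,u^{\ot(m-1)}\ot a}+h(u)\bigr)^2\ge0,
\]
so $(\ell',D_i)$ satisfies \eqref{eq:adm}.

It remains to check the normalization. Write
\[
\|u\|^2-1=\bigl(\|u\|^2-\|b_i\|^2\bigr)-\Bigl(1-\sum_j\|b_j\|^2\Bigr)-\sum_{j\ne i}\|b_j\|^2.
\]
By (i)--(iii) and $(\ast)$, we get $\Lambda[(\|u\|^2-1)h]=0$ for every monomial $h$ of degree at most $k-2$ that contains an entry of $a$. Contract $k-2$ of the factors $u$ in \eqref{eq:Z} in pairs, and use \eqref{eq:low}:
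\[
\ell'(P^{\ot3})=\Lambda[\|u\|^{k-2}u\ot a]=\Lambda[u\ot a]=\ell(P^{\ot3}).
\]
Hence $\ell'(1)=1$ and $\ell'(S^2)=\tau$. So $(\ell',D_i)$ is $\tau$-admissible, and $\Lambda\|u_i\|^k\ge M$.

Exchanging the roles of $y$ and $z$ gives $\Lambda\|v_i\|^k\ge M$. Now \eqref{eq:top} yields $2sM\le2\liminf\delta\eps^{-k}+2^ks$, as claimed.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:flat} and Corollary~\ref{cor:sub}}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
By Lemma~\ref{lem:cube}, we can make $\mu\ge M(\tau)$ as large as we like by taking $\tau$ small. Assume $\mu\ge4$ and set $\theta=\mu^{-1/2}$. Then $\mu(c^{-k}-1)\le C_k$, and $\mu-M\le C_k$ by Lemma~\ref{lem:J}. Put
\[
\eta_0=\eps^kc^{1-k}\theta\lambda\ge\eps^k\sqrt\mu/\nu^4.
\]
For all sufficiently small $\eps$, Lemmas~\ref{lem:upper} and~\ref{lem:lower} give
\[
\nuc{k}{T_\eps+\eta_0\,\alpha\ot\beta\ot w_i}-\nuc{k}{T_\eps}
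\le\eps^k\bigl[s(\mu-M+2^k)+\mu(c^{-k}-1)\bigr]\le\frac{C_ks}{\sqrt\mu}\,\eta_0
\]
for all $i$ and all unit vectors $\alpha\in\R^d$ and $\beta\in\bU^\perp$.

Choose $\tau$, and then $\eps$, so that the right side is less than $\gamma d^{-3/2}\eta_0$. Fix an orthonormal basis of $\cL$ made of tensors $E=\alpha\ot\beta\ot w_i$. For $T=T_\eps$ and each basis element we have
\[
\nuc{k}{T\pm\eta_0E}<\nuc{k}{T}+\gamma d^{-3/2}\eta_0.
\]
These finitely many strict inequalities survive small perturbations of $T$. Write $T_\eps$ as a sum of $r$ rank-one terms with factors in $\bU$, allowing zero terms, and perturb the factors so that they form a basis of $\bU$ in each mode. The resulting tensor $T$ has rank exactly $r$.

The coefficients of any $\Delta\in\cL$ in our basis have $\ell_1$ norm at most $d^{3/2}\|\Delta\|$. Convexity now gives \eqref{eq:flat} with $\eta=d^{-3/2}\eta_0$.
\end{proof}

We record a consequence of \eqref{eq:flat}. For $\Delta\in\cL$ with $\|\Delta\|\le\eta$, let
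\[
T_\Delta=\frac{\nuc{k}{T}}{\nuc{k}{T}+\gamma\|\Delta\|}\,(T+\Delta).
\]
Then
\begin{equation}\label{eq:shrink}
\nuc{k}{T_\Delta}\le\nuc{k}{T}\qquad\text{and}\qquad\nuc{k}{T_\Delta-T-\Delta}\le\gamma\|\Delta\|.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:sub}]
By \eqref{eq:flat}, a subgradient $G$ has $\ip{G,\Delta}\le\gamma\|\Delta\|$ for all $\Delta\in\cL$, so $\|\Pi_\cL G\|\le\gamma$. If the inclusion held, then for $X\in\bU^\perp\ot\bU^\perp\ot\bH$ with $\|X\|=c$, both $X^\star+X$ and $X^\star-X$ would be subgradients. This forces $c\le\gamma$.

For the second part, let $X=\Pi_{\bU^\perp}\ot w$ for a unit vector $w\in\bH$. Then $X\in\cL$ and $\|X\|^2=d-r$. Also $\inj{4}{X}\le1$, because $2X(x,y,z)\preceq_4\|x\|^2+\|y\|^2\ip{w,z}^2\preceq_42$. So $\Delta=\eta X/\|X\|$ has $\nuc{4}{\Delta}\ge\ip{X,\Delta}=\eta\sqrt{d-r}$. By \eqref{eq:shrink}, the tensor $T'=T_\Delta$ satisfies
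\[
\nuc{4}{T'-T}\ge(\sqrt{d-r}-1)\eta\qquad\text{and}\qquad\|T'-T\|\le2\eta.
\]
The claim follows because $r\le d/2$ and $d\ge2r_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:positive}}\label{app:positive}

Write $x=x_1+x_2$ with $x_1\in\bU$ and $x_2\in\bU^\perp$, and split $y$ and $z$ in the same way using $\bV$ and $\bW$. Put $\Theta=\|x_2\|^2+\|y_2\|^2+\|z_2\|^2$. The first lemma shows that two extra degrees suffice to penalize mass outside the mode spaces.

\begin{lemma}\label{lem:penalty}
If $W\in\bU\ot\bV\ot\bW$ and $W\preceq_k1$, then $c_k\Theta\preceq_{k+2}1-W$.
\end{lemma}

\begin{proof}
By symmetry it suffices to treat $t=\|x_2\|^2=1-\|x_1\|^2$. Restrict a certificate for $W\preceq_k1$ to $x=x_1\pm\sqrt t\,e_0$, where $e_0\in\bU^\perp$ is a unit vector, and average over the sign. This gives
\[
1-W=\|p\|^2+(1-\|x_1\|^2)\|q\|^2
\]
for $\|x_1\|\le1$ and unit $y,z$. Here $p$ and $q$ are vectors of polynomials in $(x_1,y,z)$, of degrees at most $k/2$ and $k/2-1$.

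Let $p_\lambda$ and $q_\lambda$ result from replacing $x_1$ by $\lambda x_1$. For $0\le\lambda\le1$,
\[
\|p_\lambda\|^2+t\|q_\lambda\|^2\preceq_k1-\lambda W\preceq_k2.
\]
By polynomial interpolation, the derivative $(\dot p,\dot q)$ at $\lambda=1$ is a fixed linear combination of $k/2+1$ of the pairs $(p_\lambda,q_\lambda)$. Hence $\|\dot p\|^2+t\|\dot q\|^2\preceq_kC$ for some $C=C_k$. Differentiating the certificate at $\lambda=1$ gives
\[
W=2\|x_1\|^2\|q\|^2-2\ip{p,\dot p}-2t\ip{q,\dot q}\preceq_k2\|q\|^2+2C(1-W)+\tfrac12.
\]
Thus $\frac12\preceq_k(2C+1)(1-W)+2\|q\|^2$. Multiply by $t$, and use $t(1-W)\preceq_{k+2}1-W$ and $t\|q\|^2\preceq_k1-W$. The result is $t/2\preceq_{k+2}(2C+3)(1-W)$.
\end{proof}

\begin{lemma}\label{lem:perp}
If $\inj{4}{X}\le1$, then $(\Qp X)(x,y,z)\preceq_457\sqrt r\,\Theta$.
\end{lemma}

\begin{proof}
\emph{Blocks with two complements.} Let $(f_j)$ be an orthonormal basis of $\bU$. The slices $X_j=X(f_j,\cdot,\cdot)$ have operator norm at most $1$, so
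\[
X(x_1,y_2,z_2)\preceq_4\sum_j\Bigl(\tfrac{\sqrt r}2\ip{f_j,x}^2\|y_2\|^2+\tfrac1{2\sqrt r}\|X_jz_2\|^2\Bigr)\preceq_4\tfrac{\sqrt r}2\bigl(\|y_2\|^2+\|z_2\|^2\bigr).
\]
The three blocks of this type contribute at most $\sqrt r\,\Theta$ in total.

\emph{The block with three complements.} Let $V=X(x_2,y_2,z_2)$. Projections do not increase the norm, so $V\preceq_41$. Restrict $x_1,y_1,z_1$ to lines and average over their signs, as in Lemma~\ref{lem:penalty}. This writes $1-V$ as a sum of terms of degree at most four. Each term is a square times a product of some of $1-\|x_2\|^2$, $1-\|y_2\|^2$ and $1-\|z_2\|^2$. Each of these three factors is $1-\Theta$ plus a sum of squares of linear forms. We therefore obtain a polynomial identity in $(x_2,y_2,z_2)$:
\[
1-V=\|p\|^2+(1-\Theta)\|q\|^2,\qquad\deg p\le2,\quad\deg q\le1.
\]
Let $p_j$ and $q_j$ be the homogeneous parts. Where $\Theta\le1/2$, we have $\|p\|^2\le2$ and $\|q\|^2\le4$. Taking constant and odd parts gives $\|q_0\|^2\le4$, $\|p_1\|^2\preceq_24\Theta$ and $\|q_1\|^2\preceq_28\Theta$.

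The terms of degree four and three in the identity read
\[
\|p_2\|^2=\Theta\|q_1\|^2,\qquad V=2\Theta\ip{q_0,q_1}-2\ip{p_1,p_2}.
\]
Hence $V\preceq_4\Theta\|q_0\|^2+\|p_1\|^2+2\Theta\|q_1\|^2\preceq_48\Theta+16\Theta^2\preceq_456\Theta$, using $\Theta\preceq_23$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
Choose $X^\star$ with $\inj{k}{X^\star}\le1$ and $\ip{X^\star,T}=\nuc{k}{T}$. After projecting each mode, we may assume $X^\star\in\bU\ot\bV\ot\bW$. By Lemmas~\ref{lem:penalty} and~\ref{lem:perp}, the tensor $G=X^\star+\Qp X$ has $\inj{k+2}{G}\le1$ whenever $\inj{4}{X}\le c_k/\sqrt r$, after decreasing $c_k$. Also $\ip{G,T}=\nuc{k}{T}=\nuc{k+2}{T}$. So $G$ is a subgradient.

Now let $\Delta=T'-T$ with $\nuc{k+2}{T'}\le\nuc{k+2}{T}$. Optimizing over $X$ in the subgradient inequality gives
\[
(c_k/\sqrt r)\,\nuc{4}{\Qp\Delta}\le-\ip{X^\star,\Delta}.
\]
Each of the four blocks of $\Delta-\Qp\Delta$ is a sum of at most $r^2$ mutually orthogonal rank-one tensors, so it has nuclear norm at most $r\|\Delta\|$. It follows that $|\ip{X^\star,\Delta}|\le r\|\Delta\|$ and $\nuc{4}{\Delta-\Qp\Delta}\le4r\|\Delta\|$. Adding the two bounds proves the theorem.
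\end{proof}

\section{Proofs from Section~\ref{sec:recovery}}\label{app:recovery}

Throughout, $\ts$ is a positive multiple of the tensor from Theorem~\ref{thm:flat}. Rescaling that tensor rescales $\eta$ and leaves $\gamma$ unchanged.

\subsection{Two deterministic lemmas}

\begin{lemma}\label{lem:exact}
If some $\Delta\in\cL$ has the same measurements as $\ts$ and $\gamma\|\Delta\|<\|\ts\|$, then exact recovery fails.
\end{lemma}

\begin{proof}
For $t>0$, the tensor $(\ts+t\Delta)/(1+t)$ has the same measurements as $\ts$. For small $t$, by \eqref{eq:flat}, its norm is at most $(\nuc{k}{\ts}+t\gamma\|\Delta\|)/(1+t)$. This is less than $\nuc{k}{\ts}$, because $\|\ts\|\le\nuc{k}{\ts}$.
\end{proof}

\begin{lemma}\label{lem:noisy}
Let $\cT$ be a convex set that contains $\ts$ and the tensors $\ts_\Delta$ of \eqref{eq:shrink}. Let $\widehat T$ minimize $\ip{T-\ts,\widehat\Sigma(T-\ts)}-2\ip{g,T-\ts}$ over $\cT$, where $\widehat\Sigma$ is symmetric with eigenvalues in $[1/2,2]$. Suppose that for some $\kappa>0$,
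\[
\|g\|\le2\kappa d^{3/2},\qquad\|\Pi_\cL g\|\ge0.9\,\kappa\sqrt N,\qquad\gamma\le1/d,\qquad\eta\ge3000\,\kappa d^2.
\]
Then $\|\widehat T-\ts\|^2\ge\kappa^2N/10$.
\end{lemma}

\begin{proof}
Put $\widehat\Delta=\widehat T-\ts$ and $Z=g-\widehat\Sigma\widehat\Delta$. Comparing $\widehat T$ with $\ts$ gives $\|\widehat\Delta\|\le4\|g\|$, so $\|Z\|\le9\|g\|$.

First-order optimality says that $\ip{Z,T-\ts}\le\ip{Z,\widehat\Delta}$ for all $T\in\cT$. Take $T=\ts_\Delta$, where $\Delta\in\cL$ has norm $\eta$ and $\ip{Z,\Delta}=\eta\|\Pi_\cL Z\|$. By \eqref{eq:shrink},
\[
\|\Pi_\cL Z\|\le\|Z\|\bigl(\gamma+\|\widehat\Delta\|/\eta\bigr)\le18\kappa\sqrt d+144\kappa^2d^3/\eta\le0.2\,\kappa\sqrt N.
\]
The last step uses $N\ge d^2/2$ and $d\ge2r_0>10^8$. Hence $2\|\widehat\Delta\|\ge\|\Pi_\cL\widehat\Sigma\widehat\Delta\|\ge0.7\,\kappa\sqrt N$.
\end{proof}

\subsection{Proofs of main results}

\begin{proof}[Proof of Theorem~\ref{thm:sensing}]
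For the first part it suffices to take $n=N$. Restricted to $\cL$, the measurement operator is an $N\times N$ standard gaussian matrix. It is independent of the measurements of $\ts$, since $\ts\perp\cL$. So almost surely a unique $\Delta\in\cL$ has the same measurements as $\ts$, and the law of $\|\Delta\|/\|\ts\|$ depends only on $N$. Choose $\gamma\le1/d$ so small that this ratio is below $1/\gamma$ with probability at least $0.99$. Then apply Theorem~\ref{thm:flat} and Lemma~\ref{lem:exact}.

For the second part, rescale $\ts$ so that $\eta\ge300\sigma\sqrt d$. Up to an additive constant, the empirical risk is the objective of Lemma~\ref{lem:noisy} with
\[
\widehat\Sigma=\frac1n\sum_tX_tX_t^\top,\qquad g=\frac1n\sum_t\bigl(Y_t-\ip{\ts,X_t}\bigr)X_t,
\]
where tensors are read as vectors. The entries of $g$ are independent $\mathcal N(0,\kappa^2)$ variables with $\kappa=\sigma/\sqrt n$. For $n\ge100d^3$, standard bounds on chi-squared variables and on the singular values of gaussian matrices show that all hypotheses of the lemma hold with probability at least $0.9$. Finally, $L(\widehat T)-L(\ts)=\|\widehat T-\ts\|^2$.
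\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:completion}]
\emph{Choice of subspaces.} Split $[d]$ into $r$ groups of size at least $d/(2r)$, and form the $d\times r$ matrix of their indicator vectors. Perturb it slightly so that all its $r\times r$ minors are nonzero, as are all $s\times s$ minors of its first $s$ columns. Let $\bU$ be the column span, and let $\bH$ be the span of the first $s$ columns. Then:
\begin{itemize}
\item $\|\Pi_\bU e_i\|^2\le3r/d$ for all $i$;
\item a vector in $\bU$ with at least $r$ zero coordinates is zero;
\item a vector in $\bH^\perp$ with at most $s$ nonzero coordinates is zero.
\end{itemize}

\emph{Exact recovery.} Call a set $\Omega$ of entries \emph{good} if it has at most $s$ entries in each fiber $(i,j,\cdot)$ and at most $d/2$ entries in each slice $(i,\cdot,\cdot)$. For $n\le d^{2-2/(s+1)}/20$, a union bound shows that the observed set fails to be good with probability at most
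\[
d^2(n/d^2)^{s+1}+d\,(e/10)^{d/2}\le0.01.
\]
We claim that for good $\Omega$, the restriction map $\cL\to\R^\Omega$ is onto. Suppose $G$ is supported on $\Omega$ and orthogonal to $\cL$. For each $i$ and each $w\in\bH$, the vector $G(e_i,\cdot,w)$ lies in $\bU$ and has at least $d/2\ge r$ zero coordinates, so it vanishes. Thus each fiber $G(e_i,e_j,\cdot)$ lies in $\bH^\perp$. It has at most $s$ nonzero coordinates, so $G=0$. This proves the claim.

There are finitely many good sets. Choose $\gamma\le1/d$ so that each of these restriction maps has a right inverse of norm less than $1/\gamma$. Apply Theorem~\ref{thm:flat}, rescale so that $\|\ts\|_\infty=R/2$, and use Lemma~\ref{lem:exact}.

\emph{Excess risk.} Decrease $\eta$ so that the tensors $\ts_\Delta$ satisfy the constraint $\|\cdot\|_\infty\le R$. Multiply the empirical risk by $d^3$, which multiplies $\widehat\Sigma$ and $g$ by $d^3$. As $n\to\infty$, we then have $\widehat\Sigma\to I$ in probability and $\sqrt n\,g\to\mathcal N(0,\sigma^2d^3I)$ in distribution. So for large $n$, with probability at least $0.9$, Lemma~\ref{lem:noisy} applies with $\kappa=\sigma\sqrt{d^3/n}$. It gives
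\[
L(\widehat T)-L(\ts)=d^{-3}\|\widehat T-\ts\|^2\ge\frac{\sigma^2N}{10n}=\frac{R^2N}{40n}.\qedhere
\]
\end{proof}

\section{Proofs from Section~\ref{sec:order}}\label{app:order}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Call the variables $x^{(1)},\dots,x^{(K-3)},x,y,z$. Fix a unit vector $e_0\in\R^d$, and replace $T_\eps$ and $\cL$ by
\[
e_0^{\ot(K-3)}\ot T_\eps\qquad\text{and}\qquad(\R^d)^{\ot(K-2)}\ot\bU^\perp\ot\bH.
\]
The new tensor has rank at most $r$. The new subspace is orthogonal to it and has dimension $sd^{K-2}(d-r)$.

\emph{Upper bound.} In the proof of Lemma~\ref{lem:upper}, set $x^{(j)}=e_0$ in $p^\circ$, and set $x^{(j)}=\alpha_j$ in $\cJ$ for arbitrary unit vectors $\alpha_j$. These are constants, so the proof of positivity is unchanged. The perturbation is now in the direction $\alpha_1\ot\cdots\ot\alpha_{K-3}\ot\alpha\ot\beta\ot w_i$.

\emph{Lower bound.} In the proof of Lemma~\ref{lem:lower}, replace $x$ by $\tilde x=x\prod_j\ip{e_0,x^{(j)}}$. Then $\Ep[\tilde x\ot y\ot z]=T_\eps$. The entries of $\tilde x$ have degree $K-2$, and a telescoping sum gives $\|\tilde x\|^2\preceq_{2K-4}1$. The proof uses no other property of $x$. Every inequality in it that involves $x$ has degree at most two in $x$ and at most four in $(y,z)$, so it now has degree at most $2K\le k$. The functional $\Lambda$ does not involve $x$. Hence Lemma~\ref{lem:lower} holds as stated.

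\emph{Conclusion.} The proof of Theorem~\ref{thm:flat}, with $d^{K/2}$ in place of $d^{3/2}$ and without perturbing the factors, gives \eqref{eq:flat} for the new tensor and subspace. The bound $\|T\|\le\nuc{k}{T}$ holds for $k\ge2K-2$ by the argument in Appendix~\ref{app:prelim}. Lemma~\ref{lem:exact} and the proof of the first part of Theorem~\ref{thm:sensing} now apply, with $\dim\cL$ in place of $N$.
\end{proof}

\end{document}
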